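# Combinatorial Pure Exploration with Arbitrary Partial Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study combinatorial pure exploration with arbitrary partial feedback (CPE-AF). A learner pulls actions from $\mathcal X\subseteq\{0,1\}^d$, and both the feedback and the unobserved reward are arbitrary functions of a hidden random outcome. For linear feedback, the known algorithm repeats a full-rank *global observer set*. It was left open how to choose this set and how to handle nonlinear feedback.

We characterize the sample complexity of static sampling for every feedback structure and every reward function. Exact identification under a gap promise is governed by a single Kraft-type inequality. It determines the sample complexity within a factor $O(\log\log|\mathcal X|)=O(\log d)$, and this factor is tight. Previous general bounds leave a factor $\log|\mathcal X|$, which can be of order $d$.

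Without a gap promise, we show that the standard change-of-measure lower bound is tight up to logarithmic factors in samples and accuracy. For Lipschitz rewards, this gives a local packing criterion that replaces the rank assumption. It also determines, up to a polylogarithmic factor, the minimax Euclidean error of every Gaussian linear inverse problem over a bounded convex set.

## 1 Introduction

In combinatorial pure exploration (Chen et al. 2014), a learner must find the best of exponentially many actions, such as rankings or matchings, from few samples. Often each pull shows only a small part of the outcome. Du, Kuroki, and Chen (2021) modeled this as *combinatorial pure exploration with partial linear feedback* (CPE-PL), following the regret model of Lin et al. (2014). Their algorithm GCB-PE repeatedly pulls a global observer set $\sigma$, whose stacked feedback matrices have full rank. It uses $\tilde O(|\sigma|\beta_\sigma^2L_p^2/\Delta_{\min}^2)$ samples. Here $\beta_\sigma$ bounds the estimation error of one pass over $\sigma$, $L_p$ is the Lipschitz constant of the reward, and $\Delta_{\min}$ is the smallest gap.

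They asked how to choose $\sigma$ and how to treat nonlinear feedback. Both questions lead to a more basic one: *which collections of pulls are enough to find the best action?* General theory answers this only within a factor $\log|\mathcal X|$, because its lower bounds compare two environments while its upper bounds pay for all actions. For combinatorial action spaces, that factor is polynomial in $d$.

We reduce it to $\log\log|\mathcal X|$. Suppose action $a$ is pulled $w_a$ times in expectation. Let $\kappa_w(x,\nu_0)$ be the smallest KL divergence of the resulting feedback, from an environment in which $x$ wins by at least $\Delta$ to a reference environment $\nu_0$. We show that the condition

$$\sum_{x\in\mathcal X}e^{-\kappa_w(x,\nu_0)}\le \frac54\qquad\text{for every }\nu_0 \tag{1}$$

is necessary after scaling $w$ by $2$, and sufficient after scaling $w$ by $O(\log\log|\mathcal X|)$. The designs that satisfy (1) form a convex set.

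Our contributions are:

- **(a)** this characterization, an algorithm attaining it, an adaptive variant, and a proof that the remaining factor is unavoidable;
- **(b)** a characterization for finding a nearly optimal action with no gap promise;
- **(c)** a packing criterion for Lipschitz rewards, with a fixed-confidence algorithm that needs neither linear feedback nor a rank condition.

These results concern samples only, and our algorithms do not run in time polynomial in $d$. Our lower bounds cover all *static* algorithms, that is, those whose pulls do not depend on the feedback, as in GCB-PE. For adaptive sampling we prove only an upper bound.

**Table 1.** General results at constant confidence.

| Result | Feedback | Strategy | Gap between upper and lower bounds |
|---|---|---|---|
| **OBS-PE (Thm. 1)** | Arbitrary | Static | $O(\log\log\lvert\mathcal X\rvert)$, tight |
| **No gap promise (Thm. 2)** | Arbitrary | Static | $O(\log(d/\varepsilon))$ in samples and accuracy |
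| **Lipschitz rewards (Thm. 3)** | Arbitrary | Static | $\mathrm{polylog}(d/\varepsilon)$ in samples and accuracy |
| GCB-PE (Du et al. 2021) | Linear, full rank | Static | No lower bound given |
| Pairwise tests (Goldenshluger et al. 2015) | Arbitrary | Static | $O(\log\lvert\mathcal X\rvert)$ |
| Chen et al. (2024) | Arbitrary | Adaptive | Up to $\log\lvert\mathcal X\rvert$ |

### 1.1 State-of-the-art Related Work

The closest general result is that of Chen et al. (2024), which builds on Lattimore and György (2021) and Foster et al. (2022). For convex model classes, it places the sample complexity roughly between the maximum and the product of two quantities: a decision-estimation term and a log fractional covering number. It applies to adaptive learners, but the gap remains even when there is only one action to pull. Our conditions can be viewed as fractional covering localized at every KL radius.

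For a *scalar* linear functional over a convex class, two-point bounds are tight (Donoho and Liu 1991; Polyanskiy and Wu 2019). When the loss is the distance induced by the observations, metric entropy gives the rate (Birgé 1983; Yang and Barron 1999; Neykov 2023). For indirect Gaussian observations, Juditsky and Nemirovski (2018) obtain near-optimal estimators over a class of quadratically constrained sets. We know of no earlier characterization for arbitrary convex classes with indirect observations and many possible answers. For linear bandits, Maiti, Xu, and Jamieson (2026) characterize static sampling by a Gaussian width and show that adaptivity can save a polynomial factor.

Several ingredients are borrowed. The lower bounds are change-of-measure arguments (see Kaufmann, Cappé, and Garivier 2016). OBS-PE is a discounted form of exploration by optimization (Lattimore and Szepesvári 2020). Replacing the optimal action by a target that is cheaper to describe comes from Dong and Van Roy (2018) and Russo and Van Roy (2022). Shrinking the remaining uncertainty geometrically with fresh samples resembles proofs of the spread lemma (Alweiss et al. 2021; Mossel et al. 2022). The new step in Theorem 2 is to alternate sampling with re-compression of the target.

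## 2 Problem Statements

**Combinatorial pure exploration with arbitrary partial feedback (CPE-AF).** The learner knows an action set $\mathcal X\subseteq\{0,1\}^d$ with $|\mathcal X|\ge2$, a finite outcome set $\mathcal V$, and a convex class $\mathcal M$ of distributions on $\mathcal V$. The environment $\nu\in\mathcal M$ is unknown.

A pull of $a\in\mathcal X$ draws a fresh outcome $v\sim\nu$ and shows feedback $y\sim F_a(\cdot\mid v)$, where $F_a$ is any known kernel into a finite set. We write $P^a_\nu$ for the law of $y$. A known function $r(x,v)\in[0,1]$ defines the expected reward and the gap:

$$\bar r(x,\nu)=\mathbb E_{v\sim\nu}\,r(x,v),\qquad \ell(x,\nu)=\max_{x'}\bar r(x',\nu)-\bar r(x,\nu).$$

No bound below depends on the number of outcomes or feedback values. The linear feedback model of Lin et al. (2014), at any finite precision, is the case where $\mathcal V$ is a grid in $[0,1]^d$, $\mathcal M$ contains all distributions, and $y=M_av$. The structure we use is that $P_\nu^a$ and $\bar r(x,\nu)$ are *affine in $\nu$*, however nonlinear they are in $v$. The proofs also allow the set of answers to differ from the set of pulls.

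**Static algorithms.** A static algorithm with budget $n$ chooses its $n$ pulls, possibly at random, before it sees any feedback. Its *design* $w\in\mathbb R_+^{\mathcal X}$ lists the expected number of pulls of each action. Its decision rule is unrestricted.

**Notations.** The set of distributions on $\mathcal X$ is $\triangle(\mathcal X)$, and $\ell(q,\nu)=\mathbb E_{x\sim q}\ell(x,\nu)$. The Bernoulli KL divergence is $\mathrm{kl}$. With the convention $0\cdot\infty=0$, let

$$|w|=\sum_a w_a,\qquad D_w(\nu\|\nu_0)=\sum_a w_a\,\mathrm{KL}(P^a_\nu\|P^a_{\nu_0}).$$

Let $q_\nu$ be the output law under $\nu$ of a static algorithm with design $w$. The chain rule and data processing give

$$\mathrm{KL}(q_\nu\|q_{\nu_0})\le D_w(\nu\|\nu_0). \tag{2}$$

## 3 Exact Identification under a Gap Promise

Fix $\Delta>0$ and define the *cell* of $x$ as

$$\mathcal M_x=\{\nu\in\mathcal M:\ \bar r(x,\nu)\ge\bar r(x',\nu)+\Delta\ \text{ for all }x'\ne x\}.$$

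Cells are convex. The learner is promised that $\nu$ lies in some cell and must name it. Let $\kappa_w(x,\nu_0)=\inf_{\nu\in\mathcal M_x}D_w(\nu\|\nu_0)$, which is infinite for an empty cell.

Call $w$ an **observer** if (1) holds for all $\nu_0\in\mathcal M$. Define

$$H=\inf\{|w|: w\text{ is an observer}\},\qquad H_{\rm ad}=\sup_{\nu_0\in\mathcal M}\ \inf\Big\{|w|:\sum_xe^{-\kappa_w(x,\nu_0)}\le\tfrac54\Big\}.$$

In $H_{\rm ad}$ the design may depend on the reference, so $H_{\rm ad}\le H$.

### 3.1 Algorithm Procedure

OBS-PE keeps a distribution $q$ over actions. At each step it chooses a sampling distribution $\lambda$ and an update rule $u(\cdot\mid a,y)\in\triangle(\mathcal X)$. The aim is to shrink $\ln(1/q(x))$ by a factor $1-1/N$ in expectation, whichever action $x$ is optimal. The worst-case shortfall is

$$\Gamma_q(\lambda,u)=\sup_{x,\ \nu\in\mathcal M_x}\Big\{\mathbb E_{a\sim\lambda,\,y\sim P^a_\nu}\ln\frac1{u(x\mid a,y)}-\Big(1-\frac1N\Big)\ln\frac1{q(x)}\Big\}.$$

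Let $\mathcal U$ be the set of update rules whose entries are all at least $1/(100N|\mathcal X|)$.

> **Algorithm 1: OBS-PE**
>
> **Input:** $N\ge1$, confidence $\delta$, and a compact convex set $\Lambda\subseteq\triangle(\mathcal X)$.
>
> 1. Repeat $\lceil18\ln(1/\delta)\rceil$ times:
>    1. Let $q$ be uniform on $\mathcal X$.
>    2. For $\lceil N\ln(12\ln|\mathcal X|)\rceil$ steps: choose $(\lambda,u)\in\Lambda\times\mathcal U$ minimizing $\Gamma_q$, pull $a\sim\lambda$, observe $y$, and set $q\leftarrow u(\cdot\mid a,y)$.
>    3. Cast one vote, drawn from $q$.
> 2. Output the action with the most votes.

When $\Lambda$ is a single point, the algorithm is static and each step solves a convex program.

### 3.2 Theoretical Analysis

**Theorem 1.** *For every CPE-AF problem and every $\Delta>0$:*

*(a) A static algorithm that errs with probability at most $1/10$ in every promised environment needs at least $H/2$ pulls.*

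*(b) Let $w$ be an observer with $N=|w|\ge1$. Then OBS-PE with $\Lambda=\{w/N\}$ is static, is correct with probability at least $1-\delta$, and uses*

$$\lceil18\ln(1/\delta)\rceil\cdot\lceil N\ln(12\ln|\mathcal X|)\rceil\ \text{ pulls}.$$

*(c) With $\Lambda=\triangle(\mathcal X)$, the same correctness and sample bounds hold for any $N\ge1$ with $N>H_{\rm ad}$.*

Parts (b) and (c) rest on the following lemma.

**Lemma 1.** *Under the conditions of (b) or (c), every $q$ with full support satisfies $\min_{\Lambda\times\mathcal U}\Gamma_q\le 1/(4N)$.*

The reason is as follows. Under any prior, the average environment given that $x$ is optimal still lies in $\mathcal M_x$. Condition (1) then says that one pull reveals about a $1/N$ *fraction* of the entropy of the optimal action. This entropy starts at no more than $\ln|\mathcal X|$, so it becomes constant after about $N\ln\ln|\mathcal X|$ pulls.

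**Discussion on the optimality.** The factor between (a) and (b) cannot be improved.

**Proposition 1.** *For all large $d$, there is a problem with $\mathcal X=\{0,1\}^d$ and $H\le d$ on which every algorithm with error probability at most $1/3$ needs $\frac12d\ln d$ pulls.*

Convexity of the cells is essential. In uniformity testing on $K$ symbols there are two hypotheses at constant Hellinger distance, so the analogue of $H$ is $O(1)$. Yet $\Omega(\sqrt K)$ samples are needed (Paninski 2008).

**On adaptive allocation.** Part (c) can be exponentially better than every static algorithm. Let $\mathcal X=\mathcal V=\{1,\dots,K\}$ with $K=2^d$, let $\mathcal M$ contain all distributions, and take $r(x,v)=\mathbf 1[x=v]$ and $\Delta=1$. A pull of $a$ shows $\mathbf 1[v\le a]$.

A reference that is uniform on $\{a,a+1\}$ forces $2\cdot2^{-w_a}\le5/4$, so $H\ge(K-1)/2$. On the other hand, given any reference, put weight $N/2$ on its median and $N/2$ on the preceding action, if there is one. The sum in (1) is then at most $1+K2^{-N/2}$, so $H_{\rm ad}\le2d+4$.

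## 4 Exploration without a Gap Promise

Call $w$ an **$\varepsilon$-observer** if for every $\nu_0\in\mathcal M$ there is $p\in\triangle(\mathcal X)$ with the following property. For every $\nu\in\mathcal M$, some $q\in\triangle(\mathcal X)$ satisfies

$$\ell(q,\nu)\le\varepsilon\qquad\text{and}\qquad\mathrm{KL}(q\|p)\le D_w(\nu\|\nu_0). \tag{3}$$

This only says that inequality (2), with a fixed reference, does not rule out accuracy $\varepsilon$. In particular, $q$ may depend on the unknown $\nu$.

We also treat the reward model of CPE-PL. There $\mathcal V\subset\mathbb R^d$, and the reward $\bar r(x,\theta)$ is $L_p$-Lipschitz in the mean $\theta=\theta(\nu)=\mathbb E_\nu v$ for the Euclidean norm. We scale so that $\Theta=\theta(\mathcal M)$ has diameter at most $1$.

Call $w$ **$\varepsilon$-separating** if, for every $K$ and all $\nu_0,\nu_1,\dots,\nu_K\in\mathcal M$,

$$\|\theta(\nu_i)-\theta(\nu_j)\|>\varepsilon\ \text{ for all }1\le i<j\le K\quad\Longrightarrow\quad\max_iD_w(\nu_i\|\nu_0)\ge\ln K. \tag{4}$$

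Let $H_{\rm sep}(\varepsilon)$ be the infimum of $|w|$ over such designs. For $\varepsilon\le1$, let $J_\varepsilon=\lceil\log_2(d\ln(3/\varepsilon)/\varepsilon^4)\rceil=O(\log(2d/\varepsilon))$.

### 4.1 Algorithm Procedure

Given a design $w$ and a budget $n$, the basic procedure draws $n$ pulls independently from $w/|w|$. It then applies the randomized decision rule with the smallest worst-case expected gap. To estimate $\theta$, it uses an $\varepsilon$-net of $\Theta$ as the set of answers, with a quadratic reward.

SEP-PE combines this estimator with the stopping rule of GCB-PE. Let $\varepsilon_k=2^{-k}$ and $s_k=2\varepsilon_k\sqrt{5J_{\varepsilon_k}+6}$.

> **Algorithm 2: SEP-PE**
>
> **Input:** confidence $\delta$ and Lipschitz constant $L_p$.
>
> For $k=1,2,\dots$:
> 1. Choose an $\varepsilon_k$-separating design of size at most $H_{\rm sep}(\varepsilon_k)+1$.
> 2. Compute $\lceil8\ln(2k^2/\delta)\rceil$ independent estimates as in Theorem 3(b).
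> 3. Let $\hat\theta$ be an estimate within $2s_k$ of more than half of them. If there is none, go to the next epoch.
> 4. If the best action under $\hat\theta$ beats the second best by more than $6L_ps_k$, output it.

### 4.2 Theoretical Analysis

**Theorem 2.** *For every CPE-AF problem and every $\varepsilon>0$:*

*(a) If a static algorithm has expected gap at most $\varepsilon$ for all $\nu\in\mathcal M$, then its design is an $\varepsilon$-observer.*

*(b) Let $w$ be an $\varepsilon$-observer, let $\rho\ge2$, and let $J\ge1$ be an integer with $\rho^{-J}\ln|\mathcal X|\le\varepsilon^2$. Then a static algorithm with at most $\rho J|w|$ pulls has expected gap at most $(J+1)\varepsilon$ for all $\nu\in\mathcal M$.*

With $\rho=2$, both losses are $O(\log\log|\mathcal X|+\log(1/\varepsilon))$.

**Theorem 3.** *Consider Lipschitz rewards and let $\varepsilon\in(0,1]$.*

*(a) Let $|w|<H_{\rm sep}(\varepsilon)/6$. No estimator with design $w$ is within $\varepsilon/2$ of $\theta(\nu)$ with probability at least $3/4$ for all $\nu$. Moreover, there is a $1$-Lipschitz reward on finitely many answers for which every rule with design $w$ errs with probability more than $1/4$ in some environment with $\Delta_{\min}>\varepsilon$.*

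*(b) If $w$ is $\varepsilon$-separating, then at most $8J_\varepsilon\ln(e/\varepsilon)|w|$ static pulls give an estimate with $\mathbb E\|\hat\theta-\theta(\nu)\|^2\le(5J_\varepsilon+6)\varepsilon^2$ for all $\nu$.*

*(c) Let $G=\ln(3+dL_p/\Delta_{\min})$ and $\varepsilon^*=\min\{1/2,\ c\Delta_{\min}/(L_p\sqrt G)\}$, where $c>0$ is a small universal constant. Suppose $H_{\rm sep}(\varepsilon^*)<\infty$. With probability at least $1-\delta$, SEP-PE outputs the optimal action after $O\big((H_{\rm sep}(\varepsilon^*)+1)\,G^3\ln(G/\delta)\big)$ pulls.*

The packing criterion also applies to Gaussian noise. Let $\Theta\subset\mathbb R^d$ be convex with diameter in $(0,1]$. Suppose the stacked feedback of a fixed list of pulls is $y=M\theta+\xi$, where $\xi$ is standard Gaussian and $M$ has any rank. Define $\varepsilon_M$ as the supremum of all $\varepsilon$ for which there are $K\ge2$ and $\theta_0,\dots,\theta_K\in\Theta$ with

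$$\|\theta_i-\theta_j\|>\varepsilon\quad(1\le i<j\le K),\qquad\tfrac12\|M(\theta_i-\theta_0)\|^2<\ln K\quad(1\le i\le K).$$

**Theorem 4.** *There is a universal constant $C$ such that, for every such $\Theta$ and $M$,*

$$\frac{\varepsilon_M}{10}\ \le\ \inf_{\hat\theta}\sup_{\theta\in\Theta}\big(\mathbb E\|\hat\theta-\theta\|^2\big)^{1/2}\ \le\ C\,\varepsilon_M\ln^{3/2}\frac{2d}{\varepsilon_M}.$$

**Discussion on the optimality.** The loss of accuracy in Theorem 2 is necessary.

**Proposition 2.** *For all integers $\rho\ge k\ge9$, there is a problem with $\log_2|\mathcal X|\le2(32k^2\rho)^k$ and a $(4/k)$-observer $w$ such that every algorithm with at most $\rho|w|$ pulls has worst-case expected gap at least $1/2$.*

On this problem Theorem 2 applies with $J=O(k)$, and the true loss is at least $k/8$. So the order $\log_\rho\log|\mathcal X|$ of the loss is correct.

Theorem 3 is also never worse than the guarantee of GCB-PE, up to logarithms. Averaging $k$ passes over a global observer set $\sigma$ gives mean squared error at most $\beta_\sigma^2/k$. Part (a) and Markov's inequality then give $H_{\rm sep}(\varepsilon)\le6|\sigma|\lceil16\beta_\sigma^2/\varepsilon^2\rceil$ for every such $\sigma$.

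### 4.3 Applications

**Online ranking.** Only the relevance of the top item, or whether any shown item was clicked, may be visible. The score of a ranking may be nonlinear in the relevance vector, and relevances may be correlated. Theorems 1 and 2 apply directly. In particular, Theorem 2 shows that the gap can be driven to zero by static sampling exactly when an $\varepsilon$-observer exists for every $\varepsilon$.

**Task assignments in crowdsourcing.** An employer may learn only whether a batch of tasks passed inspection. There is then no feedback matrix and no rank condition to check. Conditions (1) and (4) still say which batches to inspect and how often.

**Learning from a fixed source.** If all actions give the same feedback, every algorithm is static. Theorems 1 and 2 then characterize the sample complexity over all algorithms. This case includes testing many convex hypotheses, and proper agnostic learning of a finite class from noisy or incomplete examples.

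## 5 Future Work

The main open problem is a matching characterization for adaptive sampling, since we do not claim that $H_{\rm ad}$ is a lower bound. A second is to find combinatorial families for which (1) can be checked and OBS-PE run in polynomial time. A third is to decide when the factor $\ln(1/\delta)$ can be moved into an additive two-point term.

# Appendix

## A Cited Results

**Minimax theorem (Fan 1953).** Let $A$ be a compact Hausdorff space and $B$ a convex set. Let $f:A\times B\to\mathbb R$ be continuous in its first argument and affine in its second. Suppose that for all $a_1,a_2\in A$ and $s\in[0,1]$, some $a\in A$ satisfies $f(a,\cdot)\le sf(a_1,\cdot)+(1-s)f(a_2,\cdot)$. Then $\min_A\sup_Bf=\sup_B\min_Af$.

We always take $B$ to be a set of finitely supported priors.

**Duncan's theorem (1970).** Let $Z$ be a random vector with finitely many values, and let $B_t$ be an independent standard Brownian motion. Let $S_t$ be the path of $sZ+B_s$ for $s\le t$. Then

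$$I(Z;S_t)=\tfrac12\int_0^t\mathbb E\big\|Z-\mathbb E[Z\mid S_s]\big\|^2ds.$$

## B Missing Proofs

### B.1 Proof of Lemma 1

For a finitely supported prior $\pi$ on pairs $(x,\nu)$ with $\nu\in\mathcal M_x$, let $f((\lambda,u),\pi)$ be the $\pi$-average of the expression inside the supremum in $\Gamma_q$. It is continuous on the compact set $\Lambda\times\mathcal U$.

Given $(\lambda_1,u_1)$, $(\lambda_2,u_2)$ and $s\in[0,1]$, set

$$\lambda=s\lambda_1+(1-s)\lambda_2,\qquad u(\cdot\mid a,y)=\frac{s\lambda_1(a)u_1(\cdot\mid a,y)+(1-s)\lambda_2(a)u_2(\cdot\mid a,y)}{\lambda(a)},$$

with $u$ uniform where $\lambda(a)=0$. By concavity of $\ln$, this pair satisfies Fan's condition. So it suffices to find, for each $\pi$, a pair with $f\le1/(4N)$.

**Choice of $\lambda$.** Let $\pi(x)$ be the marginal of $x$, and let $\mathrm{Ent}(\pi)$ be the entropy of this marginal. For $\pi(x)>0$, put $\nu_x=\mathbb E[\nu\mid x]$, which lies in $\mathcal M_x$ by convexity. Put $\nu_0=\mathbb E\nu$.

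Take a design $w$ with $|w|=N$ that satisfies (1) at $\nu_0$. In case (b) this is the given observer. In case (c) it exists because increasing the weights preserves (1). Let $\lambda=w/N\in\Lambda$.

By Jensen's inequality,

$$\mathrm{Ent}(\pi)-\sum_x\pi(x)\kappa_w(x,\nu_0)\le\ln\sum_xe^{-\kappa_w(x,\nu_0)}\le\ln\tfrac54.$$

Since $\nu_x\in\mathcal M_x$, it follows that

$$I:=\frac1N\sum_x\pi(x)D_w(\nu_x\|\nu_0)\ \ge\ \frac{\mathrm{Ent}(\pi)-\ln(5/4)}N. \tag{5}$$

**Choice of $u$.** Let $g(x)=q(x)^{1-1/N}\pi(x)^{1/N}$. The weighted AM–GM inequality gives $\sum_xg(x)\le1$. When $P^a_{\nu_0}(y)>0$, define

$$L_x(a,y)=\frac{P^a_{\nu_x}(y)}{P^a_{\nu_0}(y)},\qquad Z(a,y)=\sum_xg(x)L_x(a,y),\qquad\tilde u(x\mid a,y)=\frac{g(x)L_x(a,y)}{Z(a,y)},$$

where terms with $\pi(x)=0$ are zero. We have $Z>0$ because $\sum_x\pi(x)L_x=1$. For all other $(a,y)$, let $\tilde u$ be uniform.

Draw $(x,\nu)\sim\pi$, $a\sim\lambda$ and $y\sim P^a_\nu$. The feedback law is affine in $\nu$, so $y$ has law $P^a_{\nu_x}$ given $(x,a)$ and law $P^a_{\nu_0}$ given $a$. Hence $\mathbb E\ln L_x=I$ and

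$$\mathbb E\ln Z\le\ln\mathbb EZ=\ln\sum_xg(x)\le0.$$

Together with (5), this gives

$$\mathbb E\ln\frac1{\tilde u(x\mid a,y)}\le\Big(1-\frac1N\Big)\mathbb E\ln\frac1{q(x)}+\frac{\mathrm{Ent}(\pi)}N-I\le\Big(1-\frac1N\Big)\mathbb E\ln\frac1{q(x)}+\frac{\ln(5/4)}N.$$

Finally, let $\eta=1/(100N)$ and $u=(1-\eta)\tilde u+\eta/|\mathcal X|\in\mathcal U$. This adds at most $\ln\frac1{1-\eta}\le0.02/N$, and $\ln(5/4)+0.02<1/4$. ∎

### B.2 Proof of Theorem 1

**(a)** We first bound $\mathrm{kl}$. Let $\alpha\ge9/10$, $\beta\in(0,1]$ and $s=\ln(1/\beta)$. Use $\alpha\ln\alpha\ge\alpha-1$, $z\ln(z/b)\ge-b/e$ and $1-\beta\le s$ to get

$$\mathrm{kl}(\alpha,\beta)=\alpha s+\alpha\ln\alpha+(1-\alpha)\ln\frac{1-\alpha}{1-\beta}\ge\Big(\alpha-\frac1e\Big)s-\frac1{10}\ge\frac s2-\frac1{10}.$$

Thus $\beta\ge e^{-1/5}e^{-2\mathrm{kl}(\alpha,\beta)}$, which also holds for $\beta=0$.

Let the algorithm have design $w$, and let $p$ be its output law under any $\nu_0\in\mathcal M$. For $\nu\in\mathcal M_x$ we have $q_\nu(x)\ge9/10$. By (2), $p(x)\ge e^{-1/5}e^{-2D_w(\nu\|\nu_0)}$. Take the supremum over $\nu\in\mathcal M_x$ and sum over $x$:

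$$\sum_xe^{-\kappa_{2w}(x,\nu_0)}\le e^{1/5}<\tfrac54.$$

So $2w$ is an observer and $|w|\ge H/2$.

**(b), (c)** Fix $\nu\in\mathcal M_x$. Let $\Phi_t=\mathbb E\ln(1/q(x))$ after $t$ steps of one repetition. Lemma 1 gives

$$\Phi_{t+1}\le\Big(1-\frac1N\Big)\Phi_t+\frac1{4N},\qquad\text{so}\qquad\Phi_t\le e^{-t/N}\ln|\mathcal X|+\frac14.$$

At the end of the repetition, $\Phi_t\le1/3$. The vote is wrong with probability $\mathbb E[1-q(x)]\le\Phi_t\le1/3$. By Hoeffding's inequality, $x$ gets more than half of $k$ independent votes with probability at least $1-e^{-k/18}$. ∎

### B.3 Proof of Proposition 1

Let $\mathcal V=\mathcal X=\{0,1\}^d$, and let $\mathcal M$ contain all distributions. Let $r(x,v)$ be the fraction of coordinates on which $x$ and $v$ agree, and let $\Delta=1/d$. Comparing $x$ with its $d$ neighbors shows that $\mathcal M_x$ contains only the point mass at $x$. Every pull shows $(i,v_i)$ for a uniformly random coordinate $i$.

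If $|w|=d$, then $e^{-\kappa_w(x,\nu_0)}=\prod_i\nu_0(v_i=x_i)$. These products sum to $1$ over $x$, so $H\le d$.

Now let $x$ be uniform. After at most $\frac12d\ln d$ pulls, some coordinate is unseen with probability $1-o(1)$, by the coupon collector bound. Every algorithm therefore errs with probability at least $1/2-o(1)$. ∎

### B.4 Proof of Theorem 2

**(a)** Take $p=q_{\nu_0}$ and $q=q_\nu$, and apply (2).

**(b)** Let $N=|w|$ and $m=\lfloor\rho N\rfloor$. If $N=0$, then (3) forces $q=p$, and drawing the answer from $p$ suffices. So assume $N>0$.

The algorithm makes $Jm$ independent pulls from $w/N$. Randomized decision rules form a compact convex set, and the expected gap is linear in the rule. By the minimax theorem, it suffices to find a rule with average gap at most $(J+1)\varepsilon$ for each finitely supported prior.

Let $V\in\mathcal M$ be drawn from such a prior. Let $Z_1,Z_2,\dots$ be (action, feedback) pairs that are i.i.d. given $V$, and let $S_t=(Z_1,\dots,Z_t)$. For $j=0,\dots,J$, we construct a deterministic time $t_j\le jm$ and a random action $U_j$ such that:

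1. $U_j$ is a function of $(V,S_{t_j})$ and independent randomness;
2. $\mathbb E\,\ell(U_j,V)\le j\varepsilon$;
3. $I_j:=I(U_j;V\mid S_{t_j})\le\rho^{-j}\ln|\mathcal X|$.

The actions $U_j$ appear only in the analysis. Start with $t_0=0$, and let $U_0$ be an optimal action for $V$.

**Sampling step.** By property 1, $U_j$ is independent of later samples given $(V,S_{t_j})$. The chain rule and data processing give

$$\sum_{t=t_j}^{t_j+m}I(U_j;Z_{t+1}\mid S_t)=I(U_j;S_{t_j+m+1}\mid S_{t_j})\le I_j.$$

The sum has $m+1>\rho N$ terms. So for some $t\in[t_j,t_j+m]$, the term is at most $I_j/(\rho N)$. Set $t_{j+1}=t$, and define

$$\bar V=\mathbb E[V\mid S_t],\qquad W=\mathbb E[V\mid S_t,U_j].$$

Both lie in $\mathcal M$ by convexity. The next action $a$ is independent of $(V,S_t,U_j)$. Its feedback has law $P^a_W$ given $(S_t,U_j,a)$, and law $P^a_{\bar V}$ given $(S_t,a)$. Hence

$$\mathbb E\,D_w(W\|\bar V)=N\cdot I(U_j;Z_{t+1}\mid S_t)\le I_j/\rho. \tag{6}$$

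**Compression step.** Apply (3) with $\nu_0=\bar V$ and $\nu=W$. This gives $p$ depending only on $S_t$, and $q$ depending only on $(S_t,U_j)$. Draw $U_{j+1}\sim q$ with fresh randomness. Property 1 holds.

For property 3, note that $V\to U_j\to U_{j+1}$ is a Markov chain given $S_t$. Mutual information is at most the average divergence to any fixed distribution. Therefore

$$I_{j+1}\le I(U_{j+1};U_j\mid S_t)\le\mathbb E\,\mathrm{KL}(q\|p)\le\mathbb E\,D_w(W\|\bar V)\le I_j/\rho.$$

For property 2, note that $\mathbb E[V\mid S_t,U_j,U_{j+1}]=W$. Rewards are affine in the environment, so

$$\mathbb E\,\bar r(U_{j+1},V)=\mathbb E\,\bar r(U_{j+1},W)\ge\mathbb E\,\bar r(U_j,W)-\varepsilon=\mathbb E\,\bar r(U_j,V)-\varepsilon.$$

The inequality holds because $\ell(q,W)\le\varepsilon$.

**The decision rule.** Output $X$ drawn from the conditional law of $U_J$ given $S_{t_J}$. This uses only the data and the prior. The KL divergence from the law of $(V,S_{t_J},U_J)$ to that of $(V,S_{t_J},X)$ equals $I_J\le\varepsilon^2$. Since $\ell\in[0,1]$, Pinsker's inequality gives

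$$\mathbb E\,\ell(X,V)\le J\varepsilon+\sqrt{I_J/2}\le(J+1)\varepsilon.\qquad∎$$

About the rewards, this proof uses only that there are finitely many answers, that rewards are affine in $\nu$, and that gaps lie in $[0,1]$.

### B.5 Proof of Proposition 2

**The problem.** Let $B=32k^2\rho$ and $b_j=B^j$ for $j=1,\dots,k$. Let $\mathcal X=\mathcal V=\prod_j\{0,1\}^{b_j}$, so that $\log_2|\mathcal X|\le2B^k$. Let $\mathcal M$ contain all distributions, and let $r(x,v)=\frac1k\sum_j\mathbf 1[x_j=v_j]$.

Put $T=\sum_jb_j2^{b_j}$. Every pull selects a pair $(j,z)$ with $z\in\{0,1\}^{b_j}$, each with probability $b_j/T$. It shows this pair and a bit with mean $\frac14+\frac12\mathbf 1[v_j=z]$. Let $w$ be any design with $|w|=T/(4\rho)=8k^2T/B$.

**The design is a $(4/k)$-observer.** Given $\nu_0$, let $p=\prod_jp_j$. Here $p_j$ puts mass $1-1/k$ on a most likely value of $v_j$ under $\nu_0$, and spreads mass $1/k$ uniformly.

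Given $\nu$, let $h$ be the largest $j$ with $\max_z|\nu(v_j=z)-\nu_0(v_j=z)|\ge1/k$, or $h=0$ if there is none. For $j<h$, let $q_j$ be the point mass at a most likely value of $v_j$ under $\nu$. For $j\ge h$, let $q_j=p_j$. Put $q=\prod_jq_j$.

Before averaging over components, those with $j<h$ have gap $0$, component $h$ has gap at most $1$, and those with $j>h$ have gap at most $3/k$. Thus $\ell(q,\nu)\le4/k$.

If $h=0$ then $q=p$. Otherwise, Pinsker's inequality gives

$$D_w(\nu\|\nu_0)\ge|w|\,\frac{b_h}T\cdot2\Big(\frac1{2k}\Big)^2=\frac{4b_h}B\ge\sum_{j<h}2b_j\ge\sum_{j<h}(b_j\ln2+\ln k)\ge\mathrm{KL}(q\|p).$$

**Lower bound.** Let $\nu$ be the point mass at a uniformly random $v$. After $n\le\rho|w|=T/4$ pulls,

$$I(v_j;S_n)\le n\,\frac{b_j}T\,\mathrm{kl}\big(\tfrac34,\tfrac14\big)\le\frac{b_j\ln2}4.$$

By Fano's inequality, $v_j$ is guessed with probability at most $1/4+1/b_j\le1/2$. The optimal reward is $1$, so the average gap is at least $1/2$. ∎

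### B.6 Proof of Theorem 3

Let $\mathcal C$ be a maximal subset of $\Theta$ with pairwise distances greater than $\varepsilon$. A volume bound gives $|\mathcal C|\le(3/\varepsilon)^d$. The *quadratic problem* has answers $z\in\mathcal C$ and rewards $2\langle z,\theta(\nu)\rangle-\|z\|^2$, which are affine in $\nu$. Its gaps lie in $[0,1]$ and satisfy

$$\ell(z,\nu)\le\|z-\theta(\nu)\|^2\le\ell(z,\nu)+\varepsilon^2. \tag{7}$$

**Lemma 2.** *If $w$ is $\varepsilon$-separating, then $4\ln(e/\varepsilon)\,w$ is a $5\varepsilon^2$-observer for the quadratic problem.*

*Proof.* Fix $\nu_0$, and let $\mathcal B_k=\{\nu:D_w(\nu\|\nu_0)\le2^{k-1}\}$ for $k\ge0$. By (4), a subset of $\theta(\mathcal B_k)$ with pairwise distances greater than $\varepsilon$ has at most $\exp(2^{k-1})$ points. Take a maximal such subset and round it to $\mathcal C$. This gives $\mathcal C_k\subseteq\mathcal C$ with $\ln|\mathcal C_k|\le2^{k-1}$, and every point of $\theta(\mathcal B_k)$ is within $2\varepsilon$ of $\mathcal C_k$. Since $e^{1/2}<2$, the set $\mathcal C_0$ is a single point. Define

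$$p=(1-\varepsilon^2)\,\mathrm{Unif}(\mathcal C_0)+\varepsilon^2\sum_{k\ge1}2^{-k}\,\mathrm{Unif}(\mathcal C_k).$$

Given $\nu$, write $D=D_w(\nu\|\nu_0)$. There are three cases.

- If $\nu\in\mathcal B_0$, take $q=p$. Its gap is at most $4\varepsilon^2+\varepsilon^2$.
- If $D=\infty$, take the point mass at an optimal answer.
- Otherwise $2^{k-2}<D\le2^{k-1}$ for some $k\ge1$. Take the point mass at the point of $\mathcal C_k$ nearest to $\theta(\nu)$. Its gap is at most $4\varepsilon^2$, and
$$\mathrm{KL}(q\|p)\le2\ln(1/\varepsilon)+k\ln2+2^{k-1}\le\big(4\ln(1/\varepsilon)+4\big)D.\qquad∎$$

**Proof of (b).** Apply Theorem 2(b) to the design in Lemma 2, with $\rho=2$ and $J=J_\varepsilon$. This is allowed because $2^{-J_\varepsilon}\ln|\mathcal C|\le\varepsilon^4$. The expected gap is at most $5(J_\varepsilon+1)\varepsilon^2$, and (7) finishes the proof.

**Proof of (a).** The design $6w$ is not $\varepsilon$-separating. So there are $K\ge2$ and $\nu_0,\dots,\nu_K$ such that the means $\theta_i=\theta(\nu_i)$, $i\ge1$, are pairwise more than $\varepsilon$ apart and $D_w(\nu_i\|\nu_0)<\frac16\ln K$.

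Consider any $K$ disjoint events determined by the output. One of them, say the $i$-th, has probability at most $1/K$ under $\nu_0$. If it had probability at least $3/4$ under $\nu_i$, then (2) would give

$$D_w(\nu_i\|\nu_0)\ge\mathrm{kl}\big(\tfrac34,\tfrac1K\big)\ge\tfrac16\ln K,$$

a contradiction. The last inequality is a direct computation for $K=2$. For $K\ge3$ it follows from $\mathrm{kl}(\frac34,\frac1K)\ge\frac34\ln K-0.563$.

For estimation, use the events $\|\hat\theta-\theta_i\|\le\varepsilon/2$. For identification, use the rewards $\bar r(i,\theta)=-\|\theta-\theta_i\|$ and the events that the output is $i$. Under $\nu_i$, answer $i$ wins by more than $\varepsilon$.

**Proof of (c).** By (b) and Markov's inequality, each estimate in epoch $k$ is within $s_k$ of $\theta$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them are, except with probability $\delta/(2k^2)$. These probabilities sum to less than $\delta$.

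Outside these failure events, $\hat\theta$ exists. It is within $3s_k$ of $\theta$, because two majorities intersect. Every estimated reward is then accurate to $3L_ps_k$. So any output is optimal, and the algorithm stops once $12L_ps_k<\Delta_{\min}$.

This happens in an epoch $k=O(G)$ with $\varepsilon_k\ge\varepsilon^*$. Since $H_{\rm sep}$ is nonincreasing, each epoch until then uses $O\big((H_{\rm sep}(\varepsilon^*)+1)G^2\ln(G/\delta)\big)$ pulls. ∎

### B.7 Proof of Theorem 4

Let $D(\theta\|\theta_0)=\frac12\|M(\theta-\theta_0)\|^2$, and note that $0<\varepsilon_M\le1$. For $\gamma\ge1$, shrinking a configuration towards $\theta_0$ by a factor $1/\sqrt\gamma$ keeps it in $\Theta$. It divides distances by $\sqrt\gamma$ and $D$ by $\gamma$.

**Lower bound.** Take a configuration for some $\varepsilon<\varepsilon_M$, and shrink it with $\gamma=6$. As in the proof of Theorem 3(a), every estimator errs by more than $\varepsilon/(2\sqrt6)$ with probability more than $1/4$ at one of its points. The root mean squared error is therefore at least $\varepsilon/(4\sqrt6)\ge\varepsilon/10$.

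**Upper bound.** Put $J=J_{\varepsilon_M}$, $\gamma=8J\ln(e/\varepsilon_M)$ and $\varepsilon=\sqrt\gamma\,\varepsilon_M$. If $\varepsilon>1$, any constant estimate in $\Theta$ suffices. So assume $\varepsilon\le1$.

The divergence $D/\gamma$ satisfies (4) at scale $\varepsilon$. Otherwise, shrinking a violating configuration would contradict the definition of $\varepsilon_M$. The proof of Lemma 2 uses only (4). It shows that the quadratic problem satisfies (3) with accuracy $5\varepsilon^2$ and divergence $D/(2J)$.

We now follow the proof of Theorem 2(b), with $V=\theta$ and $\rho=2$. The minimax theorem still applies, because randomized rules form a weak-$*$ compact convex subset of $L^\infty$ on which each risk is continuous.

By adding an independent Brownian bridge, the learner can generate from $y$ the path of $tM\theta+B_t$ for $t\in[0,1]$. Let $S_t$ be this path up to time $t$. Only the sampling step changes.

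Write $\bar V_t=\mathbb E[\theta\mid S_t]$ and $W_t=\mathbb E[\theta\mid S_t,U_j]$, and let $t'=t_j+1/J$. Since $U_j$ is independent of the future given $(\theta,S_{t_j})$,

$$I_j\ge I(U_j;S_{t'}\mid S_{t_j})=I(\theta;S_{t'}\mid S_{t_j})-I(\theta;S_{t'}\mid S_{t_j},U_j).$$

Apply Duncan's theorem conditionally to each of the last two terms. By the Pythagorean identity for conditional expectations, their difference equals

$$\int_{t_j}^{t'}\mathbb E\,D(W_t\|\bar V_t)\,dt.$$

So some $t\in[t_j,t']$ has $\mathbb E\,D(W_t\|\bar V_t)/(2J)\le I_j/2$. This is (6) for the divergence $D/(2J)$.

The compression step and the decision rule are unchanged. The distributions $p$ and $q$ can be chosen measurably, since (3) is a closed condition on compact simplices. All $J$ steps end by time $1$. By (7), the mean squared error is at most

$$(5J+6)\,\gamma\,\varepsilon_M^2=O\big(\varepsilon_M^2\ln^3(2d/\varepsilon_M)\big).\qquad∎$$
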